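# How Often Can a Trackable Concept Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how often a concept may change if it is to be PAC-tracked with accuracy $\epsilon$ and confidence $1-\delta$. For arbitrary changes within a class of VC-dimension $d$, the maximum rate is $\Theta(\epsilon\delta/d)$. This removes both logarithms from the sufficient condition of Kuh, Petsche and Rivest and supplies a matching necessary condition. We also answer their question of which dimension governs restricted changes. If the instance distribution may change along with the concept, the maximum rate is $\Theta(\epsilon\delta/d^*)$ for a combinatorial *change dimension* $d^*\le d$, under a mild nondegeneracy condition. If the distribution is fixed, this rate is still achievable, but no single number characterizes the maximum. One tracker attains these rates without being told $\epsilon$, $\delta$, or the number or times of the changes.

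## 1 INTRODUCTION

Our aim is to find out how much change a learner can tolerate while remaining accurate most of the time. A mail filter, for example, may work well for months and then meet a new kind of spam. A fault detector must adjust whenever a part of the monitored machine is replaced. Such changes are abrupt and unannounced, and the new concept is often related to the old one.

Kuh, Petsche and Rivest (1990) formalized this problem as PAC-tracking. Their Theorem 2 says that a sliding window suffices when the rate of change $\lambda$ is below $\delta/(2m(\epsilon,\delta/2))$, where $m$ is the sample bound of Blumer et al. (1989). (We read their displayed condition as this quotient.) The tolerated rate is therefore of order
$$\frac{\epsilon\delta}{d\log(1/\epsilon)+\log(1/\delta)}.$$
They noted that restricting the changes should permit a higher rate, and asked which dimension should then replace $d$.

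Known methods remove either logarithm separately. Running the optimal learner of Hanneke (2016) on the window gives order $\epsilon\delta/(d+\log(1/\delta))$. Fitting the longest consistent run of recent examples, and summing the tail bound of Blumer et al., gives order $\epsilon\delta/(d\log(1/\epsilon))$. These are the best rates we know of, and both lose an unbounded factor as $\epsilon=\delta\to0$. The adaptive window of Hanneke, Kanade and Yang (2015) needs no knowledge of the changes, but its bound retains both logarithms. Helmbold and Long (1994) and Long (1999) treated gradual drift, which is a different restriction from ours.

Bartlett, Ben-David and Kulkarni (2000) modeled restricted changes as walks on a graph of concepts and bounded the average error. We adopt their graph model. Closest to our dimension is the epoch dimension of Aberlé, Quinn and Saday (2026). For a *fixed* concept and a changing distribution, it determines the number of mistakes up to a factor logarithmic in the horizon. We extend it to changing concepts and show that it determines the number of inaccurate steps up to a constant factor. Their mistake bounds must in general carry a logarithm, so our result needs a different tracker.

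Section 2 defines the model and the change dimension. Section 3 constructs and analyzes the tracker. Section 4 derives the maximum rate of change.

## 2 NOTATION & TERMINOLOGY

Let $C$ be a nonempty class of $\{0,1\}$-valued concepts on $X$, with $d=\mathrm{VCdim}(C)<\infty$. We make the customary assumption that the functions which arise are measurable, which is automatic for countable $X$. Hypotheses need not belong to $C$, and computation is not restricted.

A *change rule* is a reflexive relation $\to$ on $C$, and a *walk* is a sequence $c_1\to c_2\to\cdots$. Changes are *unrestricted* if $c\to c'$ for all $c,c'$.

Time is divided into *epochs*. Within an epoch, instances are drawn independently from one distribution and labeled by one concept. Before any step, an adversary who has seen the whole past may make a *change*, opening a new epoch with any distribution and any concept that the rule permits. Several changes may be made in succession, each being counted, so an epoch may be empty. The tracker sees only the examples.

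The error $\mathrm{err}(g)$ of a hypothesis $g$ is its probability of disagreeing with the current concept under the current distribution. Step $t$ is *bad* if the tracker's hypothesis $\hat c_t$ has error above $\epsilon$. We write $B_T(\epsilon)$ for the number of bad steps among the first $T$. Our tracker forms $\hat c_t$ before seeing example $t$, while our impossibility results allow that example to be used.

In the model of Kuh et al., the distribution never changes and the concept sequence is a walk fixed in advance, with one concept per step. It lies in $\mathcal C_\lambda$ if the limit superior of its frequency of changes is at most $\lambda$. PAC-tracking it means that $\mathbb E B_T(\epsilon)\le\delta T$ for all large $T$. We consider two maximum rates.

- $\lambda_{\rm fix}(\epsilon,\delta)$ is the supremum of the $\lambda\le1$ for which some tracker PAC-tracks every walk in $\mathcal C_\lambda$ under every fixed distribution.
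- $\lambda_{\rm var}(\epsilon,\delta)$ is the supremum of the $\lambda\le1$ for which some tracker has, for all large $T$, $\mathbb E B_T(\epsilon)\le\delta T$ against every adversary who makes at most $\lambda T$ changes by step $T$.

The second adversary is stronger, so $\lambda_{\rm var}\le\lambda_{\rm fix}$.

A list $(s_1,\dots,s_j)$ of possibly empty labeled sequences is *feasible* if some walk $c_1\to\cdots\to c_j$ has $c_i$ consistent with $s_i$ for every $i$. A *tree* is a finite rooted tree in which each internal node carries a finite, possibly empty, sequence of instances and has one child for each labeling of it. A root-to-leaf path $p$ thus gives a list of labeled sequences. Their number is $\mathrm{depth}(p)$ and their total length is $\mathrm{size}(p)$.

Let $V_k$ be the maximum of $\min_p\mathrm{size}(p)$ over trees of depth at most $k$ whose paths are all feasible. When $\to$ is equality, this is the epoch dimension of Aberlé et al. Every node of such a tree carries a shattered set, so $V_k\le kd$. Choosing a smallest path through the first $k$ levels, and then through the subtree reached, shows that $V_{k+l}\le V_k+V_l$. We may therefore define the *change dimension*
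$$d^*=\lim_{k\to\infty}\frac{V_k}{k}=\inf_k\frac{V_k}{k}.$$
For unrestricted changes, $V_k=kd$ and $d^*=d$.

We use two facts about a set $Y\subseteq\{0,1\}^m$ of VC-dimension at most $r$. First, $|Y|\le\sum_{l\le r}\binom ml$ (Sauer, 1972). Second, its *one-inclusion graph*, which joins members differing in one coordinate, has an orientation with all out-degrees at most $r$ (Haussler, Littlestone and Warmuth, 1994).

## 3 MEMORY-BASED TRACKING

In this section we build a tracker that recomputes its hypothesis from stored examples. Its guarantee is the following.

**Theorem 1.** *There is an absolute constant $\kappa\ge1$ with the following property. For every class and change rule there is a deterministic tracker such that, for all $k,T\ge1$, all $\epsilon\in(0,1)$, and every adversary who uses at most $k$ epochs in the first $T$ steps,*
$$\mathbb E B_T(\epsilon)\le\kappa\,\frac{V_k+k}{\epsilon}.$$

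In other words, each change costs $O((d^*+1)/\epsilon)$ bad steps in the long run, at every accuracy simultaneously. The proof has three parts. A potential measures how much new information a block of examples contains. A learner achieves error proportional to that amount. A series of contests then chooses among blocks of different ages.

For a labeled sequence $h$, let $N(h)$ be the least number of consecutive, possibly empty, pieces into which $h$ can be cut to give a feasible list. Put $N(h)=\infty$ if there is no such cutting. Call an integer $b\ge0$ *admissible* if $V_k\le bk$ for some $k\ge1$, and put $\rho_b=5(b+1)$. Juxtaposition denotes concatenation, and $\langle x,y\rangle$ is the instance sequence $x$ with labels $y$.

**Lemma 1.** *For each admissible $b$ there is a function $K_b$ from labeled sequences to $\mathbb Z\cup\{\infty\}$ such that:*

*(i) deleting examples never increases $K_b$;*

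*(ii) $-5V_k\le K_b(h)\le\rho_bN(h)$ for every $h$ and every $k\ge1$ with $V_k\le bk$;*

*(iii) if $K_b(h)<\infty$, $x\in X^m$ and $j\ge0$, then*
$$Y(x)=\{y\in\{0,1\}^m:K_b(h\langle x,y\rangle)\le K_b(h)+j\}$$
*has VC-dimension at most $j+\rho_b$.*

The idea that labelings which use up little of a game's value form a class of small VC-dimension appears in Aberlé et al. (2026). Weighting the possible change times follows Herbster and Warmuth (1998). Here we weight cuts only among the instances of a tree, so the cost does not depend on elapsed time.

*Proof.* Dropping the subscript $b$, define
$$K(h)=\inf_{\text{trees}}\ \max_p\ \Big[\rho\,\big(N(hp)+\mathrm{depth}(p)\big)-\mathrm{size}(p)\Big],$$
where $hp$ is $h$ followed by the examples on $p$. Deleting examples never increases $N$, which gives (i). The tree consisting of one leaf gives the upper bound in (ii).

Assume for now the lower bound in (ii), so that the infimum is attained. Suppose $Y(x)$ shatters a set $I$ of coordinates. By (i), every labeling $y'$ of the subsequence $x_I$ has $K(h\langle x_I,y'\rangle)\le K(h)+j$. Placing $x_I$ at a root, with optimal trees below it, shows that $K(h)\le\rho-|I|+K(h)+j$. This is (iii).

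It remains to prove the lower bound, and by (i) we may take $h$ empty. For a feasible list $\sigma$, let $\Phi(\sigma)$ be the maximum of
$$\min_p\,[\mathrm{size}(p)-b\cdot\mathrm{depth}(p)]$$
over trees in which every path, appended to $\sigma$, gives a feasible list. Put $\Phi(\sigma)=-\infty$ for infeasible $\sigma$. In any such tree we can descend $k$ levels at a time, collecting at most $V_k$ examples each time. This gives a path of some depth $l$ and size at most $V_k\lceil l/k\rceil\le V_k+bl$. Hence $0\le\Phi(\sigma)\le V_k$ for feasible $\sigma$.

Fix a feasible $\sigma$ and $x\in X^m$, and put $i(y)=\Phi(\sigma)+b-\Phi(\sigma,\langle x,y\rangle)$. Suppose $\{y:i(y)\le i\}$ shatters $I$. Deleting examples from a piece cannot lower $\Phi$, so placing $x_I$ at a root gives
$$\Phi(\sigma)\ge|I|-b+(\Phi(\sigma)+b-i).$$
Thus $|I|\le i$, and the case $I=\emptyset$ shows that $i(y)\ge0$ always. By Sauer's bound,
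$$\sum_y8^{-i(y)}=\frac78\sum_{i\ge0}8^{-i}\,|\{y:i(y)\le i\}|\le\sum_l\binom ml8^{-l}=(9/8)^m.$$
Give a list $\sigma$ with $|\sigma|$ pieces the weight $\omega(\sigma)=8^{\Phi(\sigma)-(b+1)|\sigma|}$. We have shown that
$$\sum_y\omega(\sigma,\langle x,y\rangle)\le\tfrac18(9/8)^m\,\omega(\sigma).\tag{1}$$
For infeasible $\sigma$, both sides are zero.

Now take any tree. For a node $u$, consider all ways of cutting each labeled sequence on the way to $u$ into one or more possibly empty pieces. Let $W(u)$ be the sum of the weights of the resulting lists. At the root, $W\le8^{V_k}$.

If $u$ carries $m$ instances, they can be cut into $j$ pieces in $\binom{m+j-1}{m}$ ways. Applying (1) once for each piece, the values of $W$ at the $2^m$ children of $u$ sum to at most
$$W(u)\,(9/8)^m\sum_{j\ge1}\binom{m+j-1}{m}8^{-j}=\tfrac17(9/7)^m\,W(u).$$
Some child therefore has value at most $(9/14)^mW(u)\le8^{-m/5}W(u)$. Following such children gives a path $p$ whose leaf has $W\le8^{V_k-\mathrm{size}(p)/5}$.

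If $N(p)<\infty$, take an optimal cutting of the examples on $p$ and add a cut between each pair of successive nodes. By reflexivity the resulting list is feasible. It has at most $N(p)+\mathrm{depth}(p)$ pieces and is counted at the leaf, where consequently $W\ge8^{-(b+1)(N(p)+\mathrm{depth}(p))}$. Comparing the two bounds gives
$$\mathrm{size}(p)\le5V_k+\rho\,(N(p)+\mathrm{depth}(p)).$$
This also holds if $N(p)=\infty$. The tree was arbitrary, so $K(\emptyset)\ge-5V_k$. ∎

For a history $h$ and a following block $s$ with $N(hs)<\infty$, define the *novelty* of the block to be
$$\nu(h,s)=\min_{b\text{ admissible}}\big[K_b(hs)-K_b(h)+\rho_b\big].$$
The next lemma lets this data-dependent quantity play the role of the VC-dimension. It adapts the vote over one-inclusion predictors of Aden-Ali et al. (2023) to a potential that depends on the order of the examples, and adds the usual union bound of structural risk minimization.

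**Lemma 2.** *There is a deterministic learner $g(h,s)$ with the following property. Fix $h$, and let $s$ consist of $n\ge1$ independent examples from one distribution and concept, with $N(hs)<\infty$ always. Then*
$$\mathbb E\exp\Big(\tfrac n8\,\mathrm{err}(g(h,s))-2\nu(h,s)\Big)\le1.$$

*Proof.* Fix an admissible $b$ and an integer $j\ge0$, and put $r=j+\rho_b$. For each instance sequence $x$, orient the one-inclusion graph of the set $Y(x)$ of Lemma 1 with out-degrees at most $r$. Given $x$ and all labels but one, predict the missing label as follows. If both completions lie in $Y(x)$, use the head of their edge. If exactly one does, use it. Otherwise predict 0. When the true labeling lies in $Y(x)$, this rule errs for at most $r$ choices of the hidden position.

Put $s_n=s$, and obtain $s_{m-1}$ from $s_m$ by deleting a uniformly random position. Let $\xi_m$ indicate that the rule errs on $s_m$ when that position is hidden. All sums over $m$ below run over $n/2<m\le n$.

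Let $\mathcal E$ be the event $K_b(hs)\le K_b(h)+j$. On $\mathcal E$, Lemma 1(i) gives the same inequality for every $s_m$, so
$$\mathbb E\Big[\sum_m\xi_m\,\Big|\,s\Big]\le\sum_m\frac rm\le r.\tag{2}$$

The order of deletion is independent of $s$. Read forwards, therefore, $s_m$ arises from $s_{m-1}$ by inserting a fresh example at a uniformly random position. Let $e_m$ be the probability, given $s_{m-1}$, that the rule errs on this example. The conditional expectation of $\exp(-\xi_m)$ given the earlier insertions is $1-(1-1/e)e_m\le\exp(-e_m/2)$. Hence
$$\mathbb E\exp\sum_m(e_m/2-\xi_m)\le1.\tag{3}$$

To classify an instance given $s$, imagine choosing $m$ uniformly in its range, drawing $s_{m-1}$, inserting the instance at a random position, and applying the rule. Let $g_{b,j}$ output the more probable prediction, with ties resolved as 0. Wherever $g_{b,j}$ errs, the random procedure errs with probability at least $1/2$. Thus
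$$\mathrm{err}(g_{b,j})\le\frac4n\,\mathbb E\Big[\sum_me_m\,\Big|\,s\Big].$$
Applying Jensen's inequality to (3), conditionally on $s$, and using (2), we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\big(\tfrac n8\mathrm{err}(g_{b,j})-2r\big)\Big]\le e^{-r}.$$
Let $g(h,s)=g_{b,j}$, where $b$ is the least minimizer in the definition of $\nu$ and $j=K_b(hs)-K_b(h)$. For this pair, $\mathcal E$ holds and $r=\nu(h,s)$. Summing over all pairs proves the lemma, since $\sum_{b,j\ge0}e^{-j-5(b+1)}<1$. ∎

The tracker does not know which blocks lie in the current epoch, so it compares hypotheses on more recent data. In a *contest*, an incumbent $f$ and a challenger $g$ make $M_f$ and $M_g$ mistakes on $n$ fresh examples. The challenger wins if $M_f\ge4M_g+13$, and otherwise the incumbent wins. Put $\psi(u)=1+u/(1+u)$, an increasing function from $[0,\infty)$ to $[1,2)$.

**Lemma 3.** *Let $u=n\,\mathrm{err}(f)$ and $v=n\,\mathrm{err}(g)$, and let $z$ be $n$ times the error of the winner. Then*

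*(a) $\mathbb E z^2\le2^{16}(1+v^2)$, and*

*(b) $\mathbb E[z^2\psi(z/2)]\le u^2\psi(u)$.*

Part (a) says that a good challenger repairs any incumbent. Part (b) will show that any number of later contests, of halving sizes, at most doubles the mean squared error.

*Proof.* If $\alpha,\beta>0$ lie on opposite sides of 1 and $F,G\in\{0,1\}$, then $\alpha^F\beta^G\le1+(\alpha-1)F+(\beta-1)G$. Therefore
$$\mathbb E\,\alpha^{M_f}\beta^{M_g}\le\exp\big((\alpha-1)u+(\beta-1)v\big).\tag{4}$$

Part (a) is immediate if $u\le60v$. Otherwise take $\alpha=1/2$ and $\beta=16$. By Markov's inequality the incumbent wins with probability at most $2^{12}e^{15v-u/2}\le2^{12}e^{-u/4}$. Since $u^2e^{-u/4}<16$, we get $\mathbb Ez^2\le v^2+2^{16}$.

Part (b) is immediate if $v\le u$ or $u=0$, for then $z\le u$ almost surely. Otherwise take $\alpha=1+(1+v)/(2u)\ge3/2$ and $\beta=\alpha^{-4}\le1/4$. By (4), the challenger wins with probability
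$$q\le\alpha^{-13}e^{1/2-v/4}\le(2/3)^{10}\,\frac{8u^3}{(1+v)^3}\,e^{1/2-v/4}.$$
Using $ve^{-v/4}\le4/e$ and $64e^{-1/2}(2/3)^{10}<1$, we find
$$2v^2q\le\frac{u^3v}{(1+v)^3}\le\frac{u^3}{(1+v)(2+v)}\le\frac{u^3}{(1+u)(2+u)}=u^2\big(\psi(u)-\psi(u/2)\big).$$
The left side of (b) is at most $u^2\psi(u/2)+2v^2q$, which finishes the proof. ∎

We can now describe the tracker. Like the adaptive method of Mazzetto and Upfal (2023), it examines the past at geometric scales. At step $t$:

1. It cuts the most recent examples into consecutive blocks $\dots,A_1,A_1',A_0,A_0'$, ending with example $t-1$, where $|A_i|=|A_i'|=2^i$. It uses as many complete pairs as fit.
2. It computes $g_i=g(h_i,A_i)$, where $h_i$ consists of all examples before $A_i$.
3. Starting with the all-zero incumbent and the largest $i$, it lets each $g_i$ in turn challenge the incumbent on $A_i'$.
4. It outputs the final incumbent as $\hat c_t$.

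*Proof of Theorem 1.* Condition on the adversary's random choices, and end the last epoch at step $T$. Let $b=\lceil V_k/k\rceil$. For each epoch, let $R$ be $\rho_b$ plus the increase in $K_b$ of the history during that epoch. By Lemma 1, $R\ge5$, and on every run
$$\sum_{\text{epochs}}R\le2\rho_bk+5V_k\le15V_k+20k.\tag{5}$$

Fix an epoch and condition on the history at its opening. Draw an infinite sequence of independent examples from its distribution and concept. The actual epoch is an initial segment of this sequence, ending at a stopping time. We analyze the tracker on the infinite sequence.

Consider its hypothesis $\hat c$ after $n\ge2$ of these examples. Let $m$ be the largest index for which $A_m$ lies among them. Then $n<2^{m+3}-2$, so $2^m>n/8$. Put $v=2^m\mathrm{err}(g_m)$ and $\nu=\nu(h_m,A_m)$, and let $\mathcal F$ denote the examples up to the end of $A_m$.

Given $\mathcal F$, both entrants of contest $m$ are fixed, and Lemma 3(a) bounds the mean squared error of its winner by $2^{16}(1+v^2)/4^m$. For $i<m$, the block $A_i'$ is independent of everything before it. If $f$ enters contest $i$ as incumbent and $f'$ wins, Lemma 3(b) gives, conditionally on that past,
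$$\mathbb E\big[\mathrm{err}(f')^2\,\psi(2^{i-1}\mathrm{err}(f'))\big]\le\mathrm{err}(f)^2\,\psi(2^i\mathrm{err}(f)).$$
Chaining these inequalities and using $1\le\psi\le2$ yields
$$\mathbb E[\mathrm{err}(\hat c)^2\mid\mathcal F]\le2^{23}(1+v^2)/n^2.\tag{6}$$

Let $Z=\max\{0,v/8-2\nu\}$, so that $v\le16\nu+8Z$. Lemma 2, applied conditionally on $h_m$, gives $\Pr(Z>a)\le e^{-a}$ for $a\ge0$. Hence $\mathbb EZ^2\le2$.

The actual epoch can have an $(n+1)$st step only if it contains all of $A_m$. The latter event is determined by $\mathcal F$, and it implies $\nu\le R$ by Lemma 1(i). Apply Markov's inequality to (6) on this event. With $\kappa_0=2^{17}$, the probability that step $n+1$ of the epoch occurs and is bad is at most
$$\mathbb E\min\Big\{1,\frac{\kappa_0^2(R^2+Z^2)}{\epsilon^2n^2}\Big\}\le2\,\mathbb E\min\Big\{1,\frac{\kappa_0^2R^2}{\epsilon^2n^2}\Big\}.$$
The last inequality uses the subadditivity and concavity of $\min\{1,\cdot\}$, together with $\mathbb EZ^2\le2\le R^2$.

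Now $\sum_{n\ge1}\min\{1,a^2/n^2\}\le2a$ for every $a>0$. The expected number of bad steps in the epoch is thus at most $2+4\kappa_0\mathbb ER/\epsilon\le(4\kappa_0+1)\mathbb ER/\epsilon$. Summing over epochs and using (5) proves the theorem. ∎

## 4 THE MAXIMUM RATE OF CHANGE

We now convert Theorem 1 into a rate and show that no tracker does better.

**Theorem 2.** *Let $0<\epsilon\le1/16$ and $0<\delta<1/4$. For every class and change rule,*
$$\lambda_{\rm fix}\ge\lambda_{\rm var}\ge\frac{\epsilon\delta}{\kappa(d^*+1)}.$$
*Conversely:*

*(a) if changes are unrestricted and $|C|\ge3$, then $\lambda_{\rm fix}\le512\,\epsilon\delta/d$;*

*(b) if $d^*\ge2$, or if $d^*\ge1$ and all concepts agree on some instance, then $\lambda_{\rm var}\le256\,\epsilon\delta/d^*$.*

In other words, the maximum rate in the setting of Kuh et al. is $\Theta(\epsilon\delta/d)$ for every class with at least three concepts. It keeps this order against an adversary who watches the tracker and also changes the distribution. Against that adversary, restricted changes are governed by $d^*$.

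For the converses we use the rare-instances construction familiar from static lower bounds (Ehrenfeucht et al., 1989).

**Lemma 4.** *Let $\epsilon\le1/16$. Suppose that in some epoch, $r\ge1$ given instances have probability $4\epsilon/r$ each. Suppose their labels are independent fair coins, independent also of the earlier examples and of the labels on the rest of the support. Then, for any tracker, each of the first $\lfloor r/(16\epsilon)\rfloor\ge r/(32\epsilon)$ steps of the epoch is bad with probability at least $1/4$.*

*Proof.* By such a step, the expected number of draws of these instances is at most $r/4$. With probability at least $1/2$, more than $r/2$ of them are therefore unseen. Given the observations, the hypothesis mislabels at least half of the unseen ones with probability at least $1/2$. Its error then exceeds $\epsilon$. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $k=\lfloor\lambda T\rfloor+1$. The resulting bound on $\mathbb EB_T(\epsilon)/T$ tends to $\kappa\lambda(d^*+1)/\epsilon$, which proves the first claim.

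For (a), there are an instance $x_0$ and $r=\max\{1,d-1\}\ge d/2$ further instances that are shattered by concepts sharing one label on $x_0$. For $d\ge2$ this is clear. For $d=1$, two of any three concepts are distinct and not complementary, which suffices.

Give $x_0$ probability $1-4\epsilon$, and give the other $r$ instances probability $4\epsilon/r$ each. Redraw their labels at random every $\lceil1/\lambda\rceil\le2/\lambda$ steps. Every resulting sequence lies in $\mathcal C_\lambda$. By Lemma 4, averaging over the sequence,
$$\liminf_{T\to\infty}\frac{\mathbb EB_T(\epsilon)}T\ge\frac14\min\Big\{1,\frac{r\lambda}{64\epsilon}\Big\}.$$
If the tracker succeeds on every sequence, the reverse Fatou lemma bounds the left side by $\delta$. Since $\delta<1/4$, it follows that $\lambda\le256\epsilon\delta/r$.

For (b), take a tree attaining $V_k\ge d^*k$. The adversary chooses a path by fair coins and follows a walk consistent with it, using one epoch per internal node. If all concepts agree on some instance, it serves as $x_0$, and all instances of the node are rare. Otherwise the node's first instance, if any, serves as $x_0$, and the rest are rare. A node with $r\ge1$ rare instances receives the distribution above for $\lfloor r/(16\epsilon)\rfloor$ steps. A node with none receives an empty epoch. If time remains, the last epoch continues.

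Every path has at least $V_k/2$ rare instances, because in the second case $V_k\ge2k$. So the scheduled steps number at least $V_k/(64\epsilon)$. Given that the path reaches a node, the timing of its epoch is fixed, and its labels are fair coins independent of the earlier examples. Lemma 4 gives
$$\mathbb EB_T(\epsilon)\ge\frac14\min\Big\{T,\frac{V_k}{64\epsilon}\Big\}.\tag{7}$$
Taking $k=\lfloor\lambda T\rfloor+1$ proves (b). ∎

Inequality (7) also shows that, under the hypothesis of (b), Theorem 1 is tight for every $k$ once $T\ge V_k/\epsilon$.

For unrestricted changes and a fixed distribution, the optimal order is attainable with a finite window, as in the trackers of Kuh et al. At each step, draw $U$ uniformly from $\{0,\dots,w-1\}$ and run our tracker on the last $U$ examples. For $t\ge w$, the hypothesis has the same law as if the tracker were restarted every $w$ steps with a random phase. Restarts add at most $T/w+1$ epochs, so the limiting fraction of bad steps is at most $\kappa(d+1)(\lambda+1/w)/\epsilon$. A window of size $O(d/(\epsilon\delta))$ thus suffices.

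Theorem 2(b) omits $d^*<1$ because every rate is then tolerable.

**Observation 1.** *If $d^*<1$, then $\lambda_{\rm var}=1$.*

*Proof.* Choose $k$ with $V_k<k$. No walk moves to a different concept $k$ times. Otherwise we could build a tree of depth $k$ with feasible paths, each node holding an instance that separates the current concept from the next, and its label deciding whether to advance.

Likewise, $C$ has no complete mistake tree of depth $k$. The standard optimal algorithm of Littlestone (1988) therefore makes fewer than $k$ mistakes on any sequence consistent with one concept. Restart it whenever the examples since its last restart become inconsistent. There are at most $k$ runs and $k^2$ mistakes, so $\mathbb EB_T(\epsilon)\le k^2/\epsilon$. ∎

Three examples illustrate the change dimension.

First, let $C$ be finite, with at most $\Gamma$ successors per concept. A tree attaining $V_k$ has at least $2^{V_k}$ paths, and these require distinct walks. Hence $2^{V_k}\le|C|\Gamma^{k-1}$ and $d^*\le\log_2\Gamma$.

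Second, let $C$ contain all subsets of $n$ instances, and let a change relabel at most $r$ of them, where $2\le r\le n$. Using the same $r$ instances at every node gives $V_k\ge rk$. The path that always contradicts each instance's previous label gives $V_k\le n+r(k-1)$. Thus $d^*=r$. Theorem 2, with part (a) applied to the subsets of $r$ instances, shows that both maximum rates are $\Theta(\epsilon\delta/r)$, whatever the value of $n$.

Third, $d^*$ can be far larger than the VC-dimension of the successors of any one concept. For each $S\subseteq\{1,\dots,n\}$, introduce an extra instance $p_S$, and take as concepts all sets $S$ and $\{p_S\}$. Besides staying put, allow $S\to\{p_{S'}\}$ for every $S'$, and $\{p_S\}\to S$. The successors of any concept are pairwise disjoint, so they have VC-dimension at most 1. Yet two changes relabel $\{1,\dots,n\}$ freely, so $d^*\ge n/2$.

One might hope that some other dimension characterizes $\lambda_{\rm fix}$ for every change rule. With absolute constants, none can.

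**Observation 2.** *Let $\delta=1/8$. For every $n$ there are a finite class and a change rule for which $\lambda_{\rm fix}/(\epsilon\delta)$ is at most $256/n$ at one value of $\epsilon\le1/16$ and at least 1 at another.*

*Proof.* Let $X$ consist of $x_0$ and $M\ge2$ groups of $n+1$ instances, with the groups arranged in a cycle. A concept is a nonempty subset of one group. It may be followed by itself or by any concept in the next group.

For $\epsilon=1/(16M)$, give $n$ instances in each group probability $4\epsilon/n$ each, and put the remaining mass on $x_0$. Advance every $\lceil1/\lambda\rceil$ steps, labeling the $n$ instances of the new group at random and its last instance positive. The proof of Theorem 2(a) gives $\lambda_{\rm fix}\le256\epsilon\delta/n$.

For $\epsilon=1/16$, predict 1 on $x$ exactly when $x$ was positive when last seen and lies in the group of the latest positive example. Call a group *heavy* if its probability exceeds $1/64$. The target and the hypothesis each lie within one group, so at a bad step the error on heavy groups exceeds $1/32$.

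A mistake occurs only when an instance's label differs from its last seen label (initially 0), or on the first positive example of a visit to a group. Hence the mistakes in a group number at most $2n+3$ times its visits. There are fewer than 64 heavy groups, each visited at most $T/M+1$ times. Therefore $\mathbb EB_T(\epsilon)\le2^{11}(2n+3)(T/M+1)$. For $M$ large enough, $\lambda_{\rm fix}=1$. ∎

## 5 CONCLUSIONS AND FURTHER RESEARCH

The maximum rate of arbitrary change that can be PAC-tracked is $\Theta(\epsilon\delta/d)$. The term $\log(1/\delta)$, though necessary in static learning, disappears in tracking. The tracker keeps improving after each change, and its failure probabilities have a sum that does not depend on $\delta$.

For restricted changes and a varying distribution, the appropriate dimension is $d^*$. It depends on whole walks, since one change can conceal information that a later change reveals. For a fixed distribution, $d^*$ still gives a sufficient rate, but Observation 2 shows that an exact answer must depend on scale. Finding that answer remains open.

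Our constant $\kappa$ is large, and the tracker is neither efficient nor confined to hypotheses in $C$. It would be useful to know the best constant, and which classes admit an efficient tracker with the same rate.
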